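# Mixtures of Tractable Probabilistic Knowledge Bases: Stratification and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable probabilistic knowledge bases (TPKBs) represent an uncertain class hierarchy, but they require its prior to be stratified. Uncertainty about which of two classes is the more general one therefore calls for a mixture of TPKBs. We ask how many components such a mixture needs. The target is any distribution over hierarchies on $n$ classes that is proportional to a product of arc weights, and the components may have any number of strata. We show that, for every fixed total variation error $0<\varepsilon<1$, the worst-case number of components is $(\log n)^{(1+o(1))n}$. The upper bound holds for all weights, and the uniform distribution attains the lower bound. This rate lies strictly between two others. Covering all but an $\varepsilon$ fraction of the probability mass takes $2^{\Theta(n)}$ stratifications in the worst case, and exact representation takes $n^{(1-o(1))n}$ components. The upper bounds for approximation and covering follow from an inequality valid for every weighted directed graph: in expectation, few classes have both many subclasses and a superclass that is hard to predict.

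## Introduction

Taxonomies extracted from text and from the web are uncertain, and a probabilistic knowledge base should represent this uncertainty. The TPKBs of Niepert and Domingos (2014) do so with a simple device. Every class chooses its direct superclass independently. To make the result a tree, the classes are divided into strata, and a class may only choose from the strata above its own.

This restriction settles in advance one of the things an extraction system is unsure about. A stratified prior can allow `Person` to be a subclass of `Agent`, or `Agent` to be a subclass of `Person`, but it cannot allow both possibilities. The usual way to enlarge a tractable family is to take mixtures. Each component has its own stratification, and a query is answered by averaging over the components.

In this paper, we determine how many components this takes in the worst case. For priors given by arc weights and a fixed total variation error, the latent variable that selects the component needs $(1+o(1))\log\log n$ nats per class. Selecting a stratification that merely admits the true hierarchy takes $O(1)$ nats per class. Hence, most of the cost comes from making the choices of superclasses independent.

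## Problem Statement and Contributions

Suppose that we drop stratification, let the classes choose their superclasses independently, and condition on the result being a tree. We call the resulting distribution a *weighted prior*. For instance, with two classes and equal weights, it is uniform over three hierarchies. This distribution is not stratified, but it is a mixture of two stratified priors. With probability $2/3$, `Agent` is placed below `Thing`, and `Person` chooses uniformly between the two. With probability $1/3$, the hierarchy is the remaining chain.

We study how the number of components grows with the number of classes. Our contributions are

- an upper bound, for all weighted priors, on the number of components needed for a given total variation error;
- a lower bound for the uniform prior that matches it up to a factor polynomial in $\log\log n$ per class;
- a singly exponential bound, for all weighted priors, on the number of stratifications needed to cover most possible worlds.

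| Requirement | Sufficient for every weighted prior | Necessary for the uniform prior |
|---|---|---|
| Cover mass $1-\varepsilon$ | $C^{n/\varepsilon}$ | $(1-\varepsilon)\,e^{n-O(\log n)}$ |
| Total variation error $\varepsilon$ | $\big(C^{1/\varepsilon}\log n\,(\log\log n)^2\big)^n$ | $\big(c\log n/(\log\log n)^3\big)^n$ |
| Exact representation | $n^n$ | $n!$ |

Table 1: Numbers of stratifications or components, for fixed $0<\varepsilon<1$ and large $n$. The constants $C,c>0$ are absolute. Logarithms are natural.

The results concern the size of a representation of the whole distribution. They do not say that any particular query is hard.

## Related Work

TPKBs are related to tractable Markov logic (Domingos and Webb 2012), which also obtains tractability from hierarchies. Weighted priors are standard in dependency parsing (Koo et al. 2007) and are used in taxonomy induction (Bansal et al. 2014), where they are normalized with the matrix-tree theorem. To our knowledge, their approximation by mixtures of stratified priors has not been studied.

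The closest lower bounds concern monotone circuits. Jerrum and Snir (1982) proved an exponential bound for the spanning tree polynomial, and Chattopadhyay et al. (2022) proved such bounds for sparse graphs and for slightly perturbed polynomials. Martens and Medabalimi (2014) showed that the uniform distribution on spanning trees requires sum-product networks of exponential size. These bounds apply to more general models than ours, but they are singly exponential in $n$. Ours is superexponential and holds for every fixed error below one.

The information needed to make variables conditionally independent goes back to Wyner (1975). Austin (2020) decomposes distributions with small dual total correlation (Han 1978) into components that are close to products in transportation distance. We also use dual total correlation, but our components must be exact products supported on trees.

Benson, Chakrabarty, and Tetali (2010) describe the parking functions of a graph, which are equinumerous with its spanning trees, as a union of boxes indexed by acyclic orientations. This is an exact cover, whereas ours may omit a small mass. Revealing a random tree path by path is the idea of Wilson's algorithm (Wilson 1996) and of the line-breaking construction (Aldous 1991). Subtree sizes in uniform spanning trees are well understood for high-dimensional graphs (Hutchcroft 2020) and for regular graphs of large degree (Nachmias and Peres 2022). Lemma 1 below is only an upper bound, but it needs neither symmetry nor regularity.

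## Mixtures of Stratified Hierarchies

### Syntax

The classes are $1,\dots,n$, and $0$ denotes the root `Thing`. A *hierarchy* is a vector $T=(X_1,\dots,X_n)$ such that the arcs $v\to X_v$ form a tree directed towards $0$. We call $X_v$ the *parent* of $v$ and write $X_{-v}$ for the other coordinates. The set $D_v$ consists of $v$ and its descendants, and $h_v=|D_v|$. Note that $D_v$ is determined by $X_{-v}$.

A *stratification* is an ordered partition of $\{0,\dots,n\}$ with first part $\{0\}$. It *admits* $T$ if every parent lies in an earlier part than its child. The number of parts is not restricted.

### Semantics

Let $w(v,u)\ge0$ be weights that give some hierarchy a positive product. The *weighted prior* is
$$\mu_w(T)\propto\prod_{v=1}^n w(v,X_v).$$
Equal weights give the *uniform prior* on the $(n+1)^{n-1}$ hierarchies.

A prior is *stratified* if the $X_v$ are independent and one stratification admits all hierarchies of positive probability. Every product distribution supported on hierarchies is stratified. Indeed, its arcs of positive probability contain no cycle, so they have a topological order.

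We write $\mathrm{mix}_\varepsilon(\mu)$ for the least $M$ such that some mixture of $M$ stratified priors is within total variation distance $\varepsilon$ of $\mu$. We write $\mathrm{cov}_\varepsilon(\mu)$ for the least number of stratifications such that, with probability at least $1-\varepsilon$, one of them admits $T\sim\mu$. Clearly, $\mathrm{cov}_\varepsilon(\mu)\le\mathrm{mix}_\varepsilon(\mu)$.

In a TPKB, the direct subclass assertions are independent of all other random choices. Hence, an error of $\varepsilon$ in their prior changes the probability of every query by at most $\varepsilon$. The same applies to the relation hierarchy.

Exact representation is easy to understand. Given the depths of all classes, each class independently chooses a parent one level up. Therefore, $\mathrm{mix}_0(\mu_w)\le n^n$. Conversely, a stratification admits at most one of the $n!$ hierarchies that are chains, so the uniform prior needs $n!$ components.

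## Approximating the Distribution

Allowing a small error reduces the cost per class exponentially. All proofs are in the appendix.

**Theorem 1.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, all weighted priors $\mu_w$, and all $0<\varepsilon<1$,*
$$\mathrm{mix}_\varepsilon(\mu_w)\le\big(C^{1/\varepsilon}\log n\,(\log\log n)^2\big)^n .$$

The construction reveals the paths from a sparse random set of classes to the root. It then reveals some further arcs of high weight, and records for every class the number of unrevealed arcs above it. Given this information, the parents are independent.

The revealed arcs tend to leave classes with many descendants, so we need such arcs to be cheap to describe. Write $w(v,U)=\sum_{u\in U}w(v,u)$. The conditional distribution of $X_v$ given $X_{-v}$ is
$$p_v(u)=\frac{w(v,u)\,\mathbf 1[u\notin D_v]}{w(v,\{0,\dots,n\}\setminus D_v)} .$$
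We call $s_v=-\log p_v(X_v)$ the *surprise* of $v$.

**Lemma 1.** *For every weighted prior and all reals $x>0$ and $s\ge0$,*
$$N(x,s):=\mathbb E\,\big|\{v: h_v\ge x,\ s_v\ge s\}\big|\le10\,n\,\big(x^{-1/2}+e^{-s/4}\big).$$

Intuitively, this is a birthday bound. If many large subtrees had many plausible parents, then many of them would choose the same parent. However, a tree has few branchings between large subtrees.

The next theorem shows that no other choice of stratified components does substantially better.

**Theorem 2.** *As $n\to\infty$, every mixture of at most*
$$\big(e^{-15}\log n/(\log\log n)^3\big)^n$$
*stratified priors has total variation distance $1-o(1)$ from the uniform prior.*

The proof gives a test that separates the two distributions. In a uniform hierarchy, $m$ random classes have about $\sqrt{2mn}$ ancestors when $1\ll m\ll n$. A stratified prior of high entropy must often choose parents far away in its order. Paths to the root can take few such steps, so they crowd into the remaining classes and merge too early. Components of low entropy avoid this, but each accounts for too few hierarchies.

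Together, the theorems give, for every fixed $0<\varepsilon<1$,
$$\max_w\ \log\mathrm{mix}_\varepsilon(\mu_w)=n\log\log n\pm O(n\log\log\log n).$$

## Covering the Possible Worlds

One might suspect that Theorem 2 holds because so many stratifications are needed just to admit the typical hierarchies. This is not the case.

**Theorem 3.** *There is an absolute constant $C$ such that $\mathrm{cov}_\varepsilon(\mu_w)\le C^{n/\varepsilon}$ for all $n$, all weighted priors, and all $0<\varepsilon<1$. For the uniform prior, $\mathrm{cov}_\varepsilon\ge(1-\varepsilon)(n+1)^{n-1}/n!$.*

Hence, whatever the weights, a list of $2^{O(n)}$ of the $n!$ orders of the classes admits a random hierarchy with probability $0.99$. The list depends on the weights.

## Future Work

Open directions include removing the powers of $\log\log n$ between Theorems 1 and 2, improving the dependence on $\varepsilon$, and extending Theorem 2 to product components that may generate cycles.

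## Appendix

We write $H$ for Shannon entropy and use four standard facts.

- **(F1)** If $q\ge0$ and $\sum_yq(y)\le1$, then $H(Y)\le-\mathbb E\log q(Y)$.
- **(F2)** With probability at least $1-\varepsilon$, a variable $Y$ lies in a fixed set of at most $e^{H(Y)/\varepsilon}$ values. This is Markov's inequality applied to $-\log P(Y)$.
- **(F3)** A function of $r$ independent variables that changes by at most $a$ when one variable changes has variance at most $ra^2$. This follows from the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013).
- **(F4)** Exactly $z(n+1)^{n-z}$ hierarchies contain a given subtree on $z$ vertices that includes the root. This is Cayley's forest formula (Moon 1970).

### Proof of Lemma 1

We show that, for every integer $K\ge1$,
$$\mathbb E\,\big|\{v:h_v\ge K,\ p_v(X_v)\le K^{-2}\}\big|\le 7n/\sqrt K. \tag{1}$$
The lemma is trivial for $x<1$. Otherwise it follows from (1) with $K=\lfloor\min(x,e^{s/2})\rfloor$, because $7\sqrt2<10$.

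Call a class $v$ *large* if $h_v\ge K$. For $u\in\{0,\dots,n\}$, let $b_u$ be the number of large children of $u$. The large classes and the root form a tree, and the descendant sets of its leaves are disjoint. Hence,
$$\sum_u(b_u-1)^+\le n/K. \tag{2}$$
Define
$$r_v(u)=p_v(u)\,\mathbf 1[h_v\ge K,\ p_v(u)\le K^{-2}],\qquad \lambda_u=\sum_v r_v(u).$$
Conditioning on $X_{-v}$ shows that the left side of (1) equals $\sum_u\mathbb E\lambda_u$. Moreover, $\sum_u\lambda_u\le n$. We split the sum according to $b_u$.

*Terms with $b_u\ge2$.* Suppose that $r_v(u)>0$. Moving $v$ below $u$ does not decrease $b_u$. Indeed, if the move changes anything, then $u$ gains a large child, and at most one other child of $u$ loses descendants. The hierarchy after the move depends only on $X_{-v}$, and its conditional probability is $p_v(u)$. Therefore,
$$\mathbb E\big[r_v(u)\mathbf 1[b_u\ge2]\big]\le P(X_v=u,\ h_v\ge K,\ b_u\ge2).$$
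Summing over $v$ and $u$ and using (2) gives
$$\sum_u\mathbb E\big[\lambda_u\mathbf 1[b_u\ge2]\big]\le\sum_u\mathbb E\big[b_u\mathbf 1[b_u\ge2]\big]\le 2n/K. \tag{3}$$

*Terms with $b_u\le1$.* We expand $\lambda_u^2=\sum_{v,v'}r_v(u)r_{v'}(u)$. Call a pair *close* if $v=v'$ or one is an ancestor of the other at distance less than $K$. Close pairs contribute at most $2K\cdot K^{-2}\lambda_u=2\lambda_u/K$.

Now fix $v\ne v'$ and condition on the collection $\mathcal F$ of all parents other than $X_v$ and $X_{v'}$. These arcs form three trees, with vertex sets $B\ni v$, $B'\ni v'$, and $B_0\ni0$. Suppose that the pair is not close, that $r_v(u)r_{v'}(u)>0$, and that $b_u\le1$. Then

1. $u\in B_0$;
2. $|B|\ge K$ and $|B'|\ge K$;
3. after moving both $v$ and $v'$ below $u$, we have $b_u\le3$.

For the second property, note that if $v$ is an ancestor of $v'$, then $B$ contains at least $K$ vertices of the path between them. For the third, note that no other child of $u$ gains descendants. The event $\mathcal E$ that all three properties hold is determined by $\mathcal F$.

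Put $a=w(v,B_0)$, $c=w(v,B')$, $a'=w(v',B_0)$, and $c'=w(v',B)$. There are three ways to complete the hierarchy: both classes attach to $B_0$, or $v'$ attaches to $B$, or $v$ attaches to $B'$. Their weights are $aa'$, $ac'$, and $a'c$. Let $\Xi$ be their sum. For $u\in B_0$, omitting cases of weight zero,
$$
\begin{aligned}
\mathbb E[p_v(u)p_{v'}(u)\mid\mathcal F]
&=\frac{w(v,u)\,w(v',u)}{\Xi}\left(\frac{aa'}{(a+c)(a'+c')}+\frac{ac'}{a(a'+c')}+\frac{a'c}{(a+c)a'}\right)\\
&\le 3\,P(X_v=X_{v'}=u\mid\mathcal F).
\end{aligned}
$$
Multiply by $\mathbf 1[\mathcal E]$, take expectations, and sum over $v\neq v'$. The pairs that are not close contribute at most
$$3\,\mathbb E\big[b_u(b_u-1)\mathbf 1[b_u\le3]\big]\le9\,\mathbb E(b_u-1)^+$$
to $\mathbb E[\lambda_u^2\mathbf 1[b_u\le1]]$. Adding the close pairs and using (2), we obtain
$$\sum_u\mathbb E\big[\lambda_u^2\mathbf 1[b_u\le1]\big]\le11n/K.$$
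By the Cauchy–Schwarz inequality,
$$\sum_u\mathbb E\big[\lambda_u\mathbf 1[b_u\le1]\big]\le\sqrt{11n(n+1)/K}\le5n/\sqrt K.$$
Together with (3), this proves (1). ∎

### Proof of Theorem 1

We first bound the entropy of an arbitrary function of the hierarchy. The argument is a weighted version of the code of Prüfer (1918).

**Lemma 2.** *For every weighted prior and every function $Y$ of $T$,*
$$H(Y)\le n\log4+\sum_v H(Y\mid X_{-v}).$$

*Proof.* Fix nonnegative integers $c_0,\dots,c_n$ with sum $n$. There are $\binom{2n}{n}\le4^n$ choices. Consider the following random procedure. It repeatedly takes the least class $v$ that has no parent yet and has received $c_v$ children. It gives $v$ a parent outside its current subtree, with probability proportional to $w(v,\cdot)$. It fails if a step is impossible.

Let $T$ be a hierarchy of positive weight with these numbers of children. In a run that agrees with $T$, a class is taken only when its subtree is complete, and some class is available until all have parents. The procedure therefore outputs $T$ with probability $\prod_vp_v(X_v)$. It follows that these products sum to at most $4^n$ over all hierarchies of positive weight. By (F1),
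$$H(T)\le n\log4+\sum_vH(X_v\mid X_{-v}).$$
By the chain rule, and because conditioning reduces entropy,
$$H(T\mid Y)\ge\sum_vH(X_v\mid X_{-v},Y)=\sum_v\big[H(X_v\mid X_{-v})-H(Y\mid X_{-v})\big].$$
Subtracting the second inequality from the first proves the lemma. ∎

*The record.* Set
$$t=(\log n)^{-2},\qquad R=2\lceil t^{-2}\rceil,\qquad \tau=(\log R)^{-2}.$$
For large $n$, we have $R\le n$. Let $\Gamma(v)$ consist of $R$ vertices $u\neq v$ with the largest weights $w(v,u)$. An arc $v\to u$ is *preferred* if $u\in\Gamma(v)$.

Let $S$ and $S'$ be sets of classes. Let $A$ be the set of classes reachable from $S$ in $T$. Let $A'$ be the set of classes reachable from $S'$ along preferred arcs of $T$. Paths of length zero are allowed. The record $Y$ lists

- the parent of each $v\in A$;
- for each $v\in A'\setminus A$, its parent if $X_v\in\Gamma(v)$, and the symbol $*$ otherwise.

An arc is *revealed* if it is listed in $Y$. Following the paths from $S$ and $S'$ shows:

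(R) Every hierarchy that contains the revealed arcs, and has $X_v\notin\Gamma(v)$ for all starred $v$, has the same record.

Let $d_v$ be the number of unrevealed arcs on the path from $v$ to the root, with $d_0=0$.

*Conditioning on $(Y,d)$ gives a stratified prior.* Fix a value of $(Y,d)$ of positive probability. If the arc of $v$ is revealed, let $U_v$ contain only its parent. Otherwise, let $U_v=\{u:d_u=d_v-1\}$, with $\Gamma(v)$ removed if $v$ is starred. Every hierarchy with this value of $(Y,d)$ lies in $\prod_vU_v$.

Conversely, take any element of $\prod_vU_v$. Its revealed arcs preserve $d$, and its other arcs decrease $d$ by one. A cycle would consist of revealed arcs only, but these belong to a tree. The element is therefore a hierarchy. It has record $Y$ by (R), and hence it has the labels $d$. Thus the conditional distribution is a product distribution supported on hierarchies, and it is stratified.

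It remains to choose $S$ and $S'$ so that $(Y,d)$ has few typical values. Put each class into $S$ with probability $t$ and into $S'$ with probability $\tau$, all independently and independently of $T$.

*The entropy of the record.* Fix $S$ and $S'$. Whether $v$ lies in $A$ or in $A'$ is determined by $X_{-v}$. Given $X_{-v}$, property (R) shows that $Y$ is constant if $v\notin A\cup A'$, and is determined by the entry of $v$ otherwise.

Consider an entry that reports $X_v$ when it lies in a fixed set of size $k$, and reports $*$ otherwise. Given $X_{-v}$, its entropy is at most
$$\mathbb E[\min(s_v,\log k)\mid X_{-v}]+1.$$
This holds because $p\log(1/(kp))\le1/(ek)$ for each of the $k$ values, and $*$ contributes at most $1/e$. Therefore,
$$H(Y\mid X_{-v})\le1+\mathbb E\big[\mathbf 1[v\in A]\min(s_v,\log n)\big]+\mathbb E\big[\mathbf 1[v\in A']\min(s_v,\log R)\big].$$

Now average over $S$ and $S'$. Given $T$, the two indicators have expectations at most $\min(1,th_v)$ and $\min(1,\tau h_v)$. For $\theta,\sigma>0$, Lemma 1 gives
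$$\sum_v\mathbb E\big[\min(1,\theta h_v)\min(s_v,\sigma)\big]=\theta\int_0^{1/\theta}\!\!\int_0^\sigma N(x,s)\,ds\,dx\le10n\,(2\sigma\sqrt\theta+4).$$
In both of our cases, $\sigma\sqrt\theta=1$. By Lemma 2, the average of $H(Y)$ over $S$ and $S'$ is at most $123n$.

*The size of the labels.* Let $J_v$ count the non-preferred arcs on the path from $v$ to the root whose tails are outside $A$. The preferred arcs of this path with tails outside $A$ form at most $J_v+1$ runs. Within a run, all arcs from the first member of $S'$ onwards are revealed. Hence,
$$\mathbb E[d_v\mid T,S]\le J_v+(J_v+1)/\tau.$$
Counting each arc once for every class below it gives
$$\mathbb E\sum_vJ_v\le\sum_z\mathbb E\big[h_ze^{-th_z}\,\mathbf 1[X_z\notin\Gamma(z)]\big].$$
If $h_z>R/2$, then $h_z> t^{-2}$, so $h_ze^{-th_z}\le2/(t^2h_z)\le2$.

If $h_z\le R/2$ and $X_z\notin\Gamma(z)$, then at least $R/2$ members of $\Gamma(z)$ lie outside $D_z$. Each has weight at least $w(z,X_z)$, so $p_z(X_z)\le2/R\le t^2$. Since $he^{-th}\le\int_0^he^{-tx}dx$, Lemma 1 gives
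$$\mathbb E\sum_vJ_v\le2n+\int_0^\infty e^{-tx}N\big(x,2\log(1/t)\big)\,dx\le2n+\frac{10n(\sqrt\pi+1)}{\sqrt t}.$$
This is $O(n\log n)$. Since $1/\tau=O((\log\log n)^2)$, we obtain
$$\mathbb E\sum_vd_v=O\big(n\log n\,(\log\log n)^2\big).$$

*Counting the components.* By Markov's inequality, we can fix $S$ and $S'$ so that $H(Y)$ and $\mathbb E\sum_vd_v$ are both at most three times their averages. By (F2), with probability at least $1-\varepsilon/2$, the record lies in a set of $e^{O(n/\varepsilon)}$ values. With probability at least $1-\varepsilon/2$, we have $\sum_vd_v\le n\Lambda$ for an integer
$$\Lambda=O\big(\log n\,(\log\log n)^2/\varepsilon\big).$$
There are at most $\binom{n+n\Lambda}{n}\le(e(1+\Lambda))^n$ such vectors $d$.

Condition $\mu_w$ on both events. The result is within distance $\varepsilon$ of $\mu_w$. It is a mixture with one stratified component for each remaining value of $(Y,d)$, and the number of these values is as claimed. ∎

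### Proof of Theorem 2

Throughout, $n$ is large, and all error terms are uniform over stratified priors. Set
$$\kappa=\log\log n,\qquad m=\Big\lceil\frac{n\kappa^4}{(\log n)^2}\Big\rceil,\qquad f=\sqrt{2mn},\qquad L=\frac{\log n}{\kappa^3},\qquad \ell=\lceil(\log n)^2\rceil.$$
Draw $m$ *samples* uniformly from the classes, independently of each other and of $T$. Let $A$ be the set of classes reachable from a sample. Let $A_\ell$ be the set of classes reachable from a sample in at most $\ell$ steps. Our test statistic is $F=|A_\ell|$.

**Lemma 3.** *Under the uniform prior, $F\ge(1-2/\kappa)f$ with probability $1-o(1)$.*

*Proof.* Reveal the paths from the samples to the root in turn, and continue with further samples until all of $T$ is revealed. Call the new classes of a path a *branch*. List the classes branch by branch, each from the bottom up.

Suppose that the revealed tree has $z$ vertices and the next sample lies outside it. By (F4), the branch has exactly $j$ classes with probability
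$$\prod_{i=1}^{j-1}(n+1-z-i)\cdot z\cdot\frac{(z+j)(n+1)^{n-z-j}}{z\,(n+1)^{n-z}}=\frac{z+j}{n+1}\prod_{i=1}^{j-1}\Big(1-\frac{z+i}{n+1}\Big).$$
Hence, the $i$th listed class ends its branch with probability $(i+1)/(n+1)$, independently for different $i$.

Let $i_0=\lfloor(1-1/\kappa)f\rfloor$. The number of branch ends among the first $i_0$ classes has mean $(1-1/\kappa)^2m+O(1)$ and variance at most $m$. With probability $1-o(1)$, it is at most $(1-1/\kappa)m$.

Next consider those of the first $m$ samples that fall into the revealed tree while it has fewer than $i_0$ classes. Their expected number is at most $mi_0/n=o(m/\kappa)$. With probability $1-o(1)$, there are fewer than $m/\kappa$ of them.

If $|A|<i_0$, then each of the $m$ samples contributes to one of these two counts. Thus $|A|\ge i_0$ with probability $1-o(1)$.

Finally, if the $i$th listed class lies in $A\setminus A_\ell$, then $i>\ell$ and none of the preceding $\ell$ classes ends a branch. Therefore,
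$$\mathbb E|A\setminus A_\ell|\le\sum_{i>\ell}e^{-(i-\ell)\ell/(n+1)}\le\frac{n+1}{\ell}=o(f/\kappa).$$
Markov's inequality completes the proof. ∎

**Lemma 4.** *Let $\nu$ be a stratified prior with $H(\nu)\ge n(\log n-\log L+13)$. Under $\nu$, we have $F<(1-2/\kappa)f$ with probability $1-o(1)$.*

*Proof.* Renaming classes does not change the distribution of $F$, so we may assume that $X_v<v$ always. Let $q_v$ be the distribution of $X_v$. Call an arc $v\to u$ *short* if $v-u\le n/L$, and *heavy* if $q_v(u)>n^{-1/2}$.

*Step 1: consequences of high entropy.* Let $a_v$ be the probability that the arc of $v$ is short. A class has at most $n$ possible arcs, and at most $n/L$ of them are short. Hence, $H(X_v)\le\log2+\log n-a_v\log L$. Summing over $v$ and using $\log L\le\kappa$ gives
$$\sum_va_v\le n\,(1-12/\kappa). \tag{4}$$
A class has at most $\sqrt n$ heavy arcs. The same argument shows that the expected number of heavy arcs in $T$ is at most $2n\kappa/\log n$.

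*Step 2: counting arcs in $A$.* For $u\in\{0,\dots,n\}$, let $Z_u$ count the classes in $A_\ell$ that are joined to their parent $u$ by an arc that is not heavy. Put $x_u=\mathbb EZ_u$ and $y_u=P(Z_u\ge1)$. The tree on $A\cup\{0\}$ has at most $m$ leaves, so
$$\sum_u(x_u-y_u)=\mathbb E\sum_u(Z_u-1)^+\le m. \tag{5}$$
A path to the root contains at most $L$ arcs that are not short. Thus at most $mL$ classes of $A$ have such an arc. For $u\ge1$, the event $Z_u\ge1$ implies $u\in A$. This event depends only on the samples and on the $X_v$ with $v>u$, so it is independent of $X_u$. Therefore,
$$\sum_{u\ge1}(1-a_u)\,y_u\le mL. \tag{6}$$

*Step 3: collisions.* Fix $u$. Let $g_v=q_v(u)$ if the arc $v\to u$ is not heavy, and let $g_v=0$ otherwise. Generate $T$ as follows. If $g_v>0$, draw $X'_v$ from $q_v$ conditioned on being different from $u$. If $g_v=0$, draw $X'_v$ from $q_v$. Then *redirect* each $v$ independently with probability $g_v$. Set $X_v=u$ if $v$ is redirected, and $X_v=X'_v$ otherwise.

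Let $A'_\ell$ be defined like $A_\ell$, with the same samples and the hierarchy $T'=(X'_v)_v$. If no member of $A'_\ell$ is redirected, then $A_\ell=A'_\ell$ and $Z_u=0$. By Jensen's inequality,
$$1-y_u\ge\mathbb E\prod_{v\in A'_\ell}(1-g_v)\ge\exp\Big(-(1+n^{-1/2})\,\mathbb E\sum_{v\in A'_\ell}g_v\Big).$$

Take $v\in A'_\ell\setminus A_\ell$ and a path of at most $\ell$ steps in $T'$ from a sample to $v$. This path contains a redirected class before $v$. The first such class lies in $A_\ell$ and is counted by $Z_u$. Moreover, $v$ is among its first $\ell$ ancestors in $T'$. Hence, $|A'_\ell\setminus A_\ell|\le\ell Z_u$.

The event $v\in A_\ell$ is independent of $X_v$, so $\mathbb E\sum_{v\in A_\ell}g_v=x_u$. It follows that
$$\mathbb E\sum_{v\in A'_\ell}g_v\le(1+\ell n^{-1/2})\,x_u.$$
With $\xi=3\ell n^{-1/2}$, we conclude that
$$y_u+y_u^2/2\le-\log(1-y_u)\le(1+\xi)\,x_u.$$
Sum over $u$, and use (5) and $\sum_ux_u\le n$. This gives
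$$\sum_uy_u^2\le2m+2\xi n=2m\,\big(1+o(1/\kappa)\big). \tag{7}$$

*Step 4: the mean and variance of $F$.* By (4), (7), and the Cauchy–Schwarz inequality,
$$\sum_{u\ge1}a_uy_u\le\Big(\sum_{u\ge1} a_u\Big)^{1/2}\Big(\sum_uy_u^2\Big)^{1/2}\le f\,\Big(1-\frac{6-o(1)}{\kappa}\Big).$$
Every class in $A_\ell$ has a heavy arc or is counted by some $Z_u$. By (5) and (6),
$$\mathbb EF\le\frac{2n\kappa}{\log n}+m+1+mL+\sum_{u\ge1}a_uy_u.$$
The first four terms sum to $(\sqrt2+1/\sqrt2+o(1))f/\kappa$. Thus $\mathbb EF\le(1-3/\kappa)f$.

Changing one parent or one sample changes $F$ by at most $\ell+1$. By (F3), the variance of $F$ is at most $(n+m)(\ell+1)^2=o(f^2/\kappa^2)$. Chebyshev's inequality completes the proof. ∎

We can now prove the theorem. Consider a mixture of at most $(e^{-15}L)^n$ stratified priors. Call a component $\nu$ *narrow* if $H(\nu)<n(\log n-\log L+13)$.

Under any component $\nu$, the variable $-\log\nu(T)$ is a sum of $n$ independent terms. Each term has second moment $O((\log n)^2)$, because each parent takes at most $n$ values. By Chebyshev's inequality, the set
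$$\mathcal B_\nu=\{T:\nu(T)\ge e^{-H(\nu)-n}\}$$
has $\nu$-probability $1-o(1)$. If $\nu$ is narrow, then $|\mathcal B_\nu|\le(e^{14}n/L)^n$. The union $\mathcal B$ of these sets over the narrow components therefore has at most $(n/e)^n=o((n+1)^{n-1})$ elements.

Consider the randomized test that accepts $T$ if $T\notin\mathcal B$ and $F\ge(1-2/\kappa)f$. By Lemma 3, it accepts with probability $1-o(1)$ under the uniform prior. It accepts with probability $o(1)$ under every narrow component, by the choice of $\mathcal B$, and under every other component, by Lemma 4. Hence, it accepts with probability $o(1)$ under the mixture. The total variation distance is at least the difference between the two acceptance probabilities. ∎

### Proof of Theorem 3

We assign to each hierarchy a list $\pi$ of the classes in which every class precedes its parent, and we show that $H(\pi)=O(n)$. The root followed by the reversed list is a stratification that admits $T$. The upper bound then follows from (F2).

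*Chains.* The *level* of $v$ is $j(v)=\lfloor\log_2h_v\rfloor$. Call $v$ *linked* if its parent is a non-root class of the same level and $s_v\le j(v)$. A class has at most one child on its own level. The arcs of the linked classes therefore split the classes into paths, which we call *chains*. The top of each chain is its only unlinked class.

Consider the classes of level $j$ whose parent is the root or has a higher level. None is an ancestor of another, so there are at most $n2^{-j}$ of them. Every other unlinked class of level $j$ has $s_v>j$. By Lemma 1, the expected number of chains of level $j$ is at most
$$n2^{-j}+N(2^j,j)\le21\,n\,e^{-j/4}. \tag{8}$$

*The list.* Sort the chains by increasing value of $h$ at their bottom class, and break ties by the name of that class. List each chain from the bottom up. This defines $\pi$.

A linked class immediately precedes its parent. Let $v$ be unlinked, with parent $u\neq0$. If $j(u)>j(v)$, then the chain of $u$ comes later than that of $v$. If $j(u)=j(v)$, then $u$ is the bottom of its chain and $h_u>h_v$, so its chain again comes later. Hence, every class precedes its parent.

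*The entropy of the list.* Let $g_v=h_v$ if $v$ is the bottom of a chain, and let $g_v=0$ otherwise. Let $G$ consist of the vector $g$ and the set of linked classes. Since $\sum_{k\ge0}1/((k+1)(k+2))=1$, (F1) and (8) give
$$H(G)\le n\log2+\sum_v\mathbb E\log\big((g_v+1)(g_v+2)\big)\le O(n)+O\Big(n\sum_{j\ge0}(j+1)e^{-j/4}\Big)=O(n).$$

Given $G$, consider the following random attempt to reconstruct $\pi$. Go through the bottom classes in their known order, starting a chain at each. After listing a linked class $v$, choose the next class among those not yet listed, with probability proportional to $w(v,\cdot)$. After listing an unlinked class, start the next chain.

In a run that agrees with $\pi$, all of $D_v$ has been listed by the time $v$ chooses. The correct choice therefore has probability at least $p_v(X_v)$. Moreover, a linked class with $s_v\ge s$ has $h_v\ge2^s$. By (F1) and Lemma 1,
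$$H(\pi\mid G)\le\mathbb E\sum_{v\text{ linked}}s_v\le\int_0^\infty N(2^s,s)\,ds=O(n).$$
Thus $H(\pi)\le H(G)+H(\pi\mid G)=O(n)$.

For the lower bound, refine a stratification to a linear order. The $i$th class then has at most $i$ possible parents. Hence, a stratification admits at most $n!$ of the $(n+1)^{n-1}$ equally likely hierarchies. ∎
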